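# A Functional Representation Inequality and the Exact Worst-Case Gap between Causal and Noncausal Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a transmitter can gain from knowing the future of an i.i.d. channel state. Let $C_0$ and $C_\infty$ be the causal (Shannon) and noncausal (Gelfand–Pinsker) capacities, in nats, of a finite-alphabet memoryless channel with i.i.d. state. We show that $C_0\ge\varphi(C_\infty)$, where $\varphi(r)=\sup_{0\le\theta<1}\{\theta(r+\gamma)-\log\Gamma(1-\theta)\}$ and $\gamma$ is Euler's constant. The bound is best possible at every value of $C_\infty$: the pairs of capacities are dense in the region $\varphi(C_\infty)\le C_0\le C_\infty$. In particular, the gain never exceeds $\log(1+C_\infty)+1-\gamma$, whatever the alphabet sizes. The bound follows from a new inequality for the Poisson functional representation. We also use this inequality to find, to first order, the worst-case loss from finite look-ahead, and to show that rates $R_j$ in Marton's broadcast region without superposition can be replaced by rates $\varphi(R_j)$ achieved with symbolwise precoding.

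## I. Introduction

The strong functional representation lemma (SFRL) of Li and El Gamal [1] writes a random variable $Y$ as $g(X,Z)$, with $Z$ independent of $X$ and $I(X;Z|Y)$ at most logarithmic in $I(X;Y)$. One of its applications concerns a memoryless channel $p(y|x,s)$ with i.i.d. state $S$. If the encoder sees the whole state sequence in advance, the capacity is [2]
$$C_\infty=\max_{p(u,x|s)}\big(I(U;Y)-I(U;S)\big).$$
Li and El Gamal represent $U$ as a function of $S$ and an independent $V$, and then code for the channel from $V$ to $Y$. They note the resemblance to Shannon's scheme for an encoder that sees the states causally, for which the capacity is [3]
$$C_0=\max_{p(v),\,x(v,s)}I(V;Y).$$

The two capacities can be far apart. For example, consider a binary memory cell that is writable with probability $\epsilon$ and is otherwise stuck at a uniformly random value [4]. Then $C_\infty=\epsilon\log2$, while $C_0\approx\epsilon^2/2$ for small $\epsilon$. The argument in [1] gives
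$$C_\infty-C_0\le\log(I(U;S)+1)+O(1),\tag{1}$$
but this involves the auxiliary variable, and it gives no bound in terms of the capacities alone. Can a channel carry a hundred bits with noncausal state knowledge and almost nothing with causal knowledge? Which pairs $(C_\infty,C_0)$ are possible?

In this paper, we answer both questions. Define
$$\varphi(r)=\sup_{0\le\theta<1}\big\{\theta(r+\gamma)-\log\Gamma(1-\theta)\big\}.\tag{2}$$
We show that every finite-alphabet channel with i.i.d. state satisfies
$$\varphi(C_\infty)\le C_0\le C_\infty,\tag{3}$$
and that every pair satisfying (3) is a limit of pairs of capacities. Thus 100 noncausal bits always leave more than 93 causal bits. Two noncausal bits always leave about $0.59$ causal bits, and on some channels essentially no more. At low capacity the worst case is $C_0\sim3C_\infty^2/\pi^2$.

The lower bound in (3) is a short consequence of the inequality
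$$I(Z;W)\ge\varphi\big(I(Y;W)-I(X;Y)\big),$$
which we prove for the Poisson functional representation and every observer $W$. Tightness needs a new channel, together with a converse against all causal strategies for it. The inequality also applies to finite look-ahead and to broadcast channels, where the resulting losses do not depend on the alphabets, the number of antennas or the number of receivers.

The SFRL has been sharpened several times. Hill *et al.* [5] characterized the least $H(Y|Z)$ within one nat, and Li [6] found the optimal constant term in the bound in terms of $I(X;Y)$. These results concern $I(X;Z|Y)$, which can grow like $\log I(X;Y)$ [1], [7]. They improve the constant in (1) but do not remove the auxiliary variable from it. For Gaussian interference [8], Erez, Shamai and Zamir [9] showed that causality costs at most $0.255$ bits. Jafar [10] gave a common framework for the two capacities, and Weissman and El Gamal [11] gave convergent multi-letter bounds for finite look-ahead. We know of no earlier positive lower bound on $C_0$ in terms of $C_\infty$ alone.

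Our proofs use several earlier ideas. Running one Poisson process with both the encoder's and the decoder's distribution is the idea of the Poisson matching lemma of Li and Anantharam [12]. They bound the probability that the two select different points, whereas we use the value of the decoder's minimum as a test statistic. For $W=Y$, this statistic is a known score for Gumbel-max watermarks [13], [14]. Hiding a random scale from the receiver is the mechanism of the lower bounds in [1], [6], [7]. The word lengths in our extremal channel are modeled on the Poisson–Dirichlet distribution of Pitman and Yor [15].

Section II proves the functional representation inequality. Sections III and IV apply it to channels with state and to broadcast channels. Section V constructs the extremal channel and proves tightness. The remaining proofs are in the Appendix.

### Notation

Logarithms are natural and information is in nats. We write $[n]=\{1,\dots,n\}$, $X^n=(X_1,\dots,X_n)$, and $h_n=\sum_{i=1}^n1/i$. Random variables take values in Polish spaces. If $\tau\sim\mathrm{Exp}(1)$, then $\mathsf E\log\tau=-\gamma$ and $\mathsf E\,\tau^{-\theta}=\Gamma(1-\theta)$ for $\theta<1$. Standard coding theorems are used in the forms given in [16].

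## II. Functional Representation Inequality

We first recall the construction of [1].

**Definition 1** (Poisson functional representation). Let $T_1\le T_2\le\cdots$ be the points of a rate-one Poisson process. Independently, let $\tilde Y_1,\tilde Y_2,\dots$ be i.i.d. with law $\mathsf P_Y$, and put $Z=\{(\tilde Y_i,T_i)\}$. For a probability density $f$ with respect to $\mathsf P_Y$, let
$$\tau(f,Z)=\inf_i\frac{T_i}{f(\tilde Y_i)}.$$
Let $a(x,\cdot)$ be the density of $\mathsf P_{Y|X=x}$. Define $g(x,Z)$ as the $\tilde Y_i$ that attains $\tau(a(x,\cdot),Z)$.

For each fixed $f$, the infimum is attained almost surely, its value is $\mathrm{Exp}(1)$, and the selected mark has density $f$ [1, Appendix A]. Hence if $Z$ is independent of $X$, then $(X,g(X,Z))\sim\mathsf P_{XY}$.

**Theorem 1** (Functional representation inequality). *Let $I(X;Y)<\infty$, and let $Y=g(X,Z)$ be the Poisson functional representation. For every $W$ jointly distributed with $(X,Z)$ such that $I(Y;W)<\infty$,*
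$$I(Z;W)\ge\varphi\big(I(Y;W)-I(X;Y)\big).$$

In words, an observer who knows more about $Y$ than $X$ does must know something about $Z$. The guaranteed amount depends only on the difference, and one $Z$ serves all observers.

*Proof.* Let $b(w,\cdot)$ be the density of $\mathsf P_{Y|W=w}$ with respect to $\mathsf P_Y$. Put
$$\tau_X=\tau(a(X,\cdot),Z),\qquad \tau_W=\tau(b(W,\cdot),Z).$$
The point selected by $X$ is $(Y,\tau_X\,a(X,Y))$. It is one of the candidates in the infimum defining $\tau_W$, so
$$\tau_W\le\tau_X\,\frac{a(X,Y)}{b(W,Y)}.\tag{4}$$
Since $X$ is independent of $Z$, we have $\tau_X\sim\mathrm{Exp}(1)$. Therefore $-\log\tau_W$ is bounded below by an integrable random variable, and
$$\mathsf E[-\log\tau_W]\ge\gamma+I(Y;W)-I(X;Y).\tag{5}$$

Under the product law $\mathsf P_Z\times\mathsf P_W$, on the other hand, $\tau_W\sim\mathrm{Exp}(1)$. The Donsker–Varadhan inequality $D(P\|Q)\ge\mathsf E_PF-\log\mathsf E_Qe^F$, with $F=-\theta\log\tau_W$ and $0\le\theta<1$, gives
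$$I(Z;W)\ge\theta\,\mathsf E[-\log\tau_W]-\log\Gamma(1-\theta).$$
Substitute (5) and take the supremum over $\theta$. ∎

The following properties of $\varphi$ are proved in Appendix A.

**Proposition 1.** *The function $\varphi$ is convex and nondecreasing on $\mathbb R$, and is zero for $r\le0$. For $r>0$, the supremum in (2) is attained at a unique $\theta$, and $r\mapsto\theta$ is a bijection from $(0,\infty)$ to $(0,1)$. For $r>0$,*
$$r-\log(1+r)-(1-\gamma)\ \le\ \varphi(r)\ \le\ r-\log r-(1-\gamma),\tag{6}$$
*and $\varphi(r)\sim3r^2/\pi^2$ as $r\downarrow0$.*

## III. Channels with State

In this section, the channel $p(y|x,s)$ is memoryless with finite alphabets, and the states are i.i.d. Let $C_d$ be the capacity when $X_i$ may depend on the message and $S^{i+d}$. Noisy state observations at the encoder, and side information at the decoder, can be absorbed into $S$ and $Y$ as usual.

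### A. Causal and noncausal capacity

The main result of the paper is the following.

**Theorem 2.**

*(a) Every such channel satisfies $\varphi(C_\infty)\le C_0\le C_\infty$. In particular,*
$$C_\infty-C_0\le\log(1+C_\infty)+1-\gamma .$$
*The same holds when both capacities are subject to the same average input cost constraint.*

*(b) The closure of the set of pairs $(C_\infty,C_0)$, over all such channels without cost constraints, is*
$$\{(r,c):\ r\ge0,\ \varphi(r)\le c\le r\}.$$

Part (b) is proved in Section V.

*Proof of (a).* Clearly $C_0\le C_\infty$. Choose $p(u|s)$ and $x(u,s)$ attaining $C_\infty$. Let $U=g(S,V)$ be the Poisson functional representation, send $X=x(U,S)$, and let $Y$ be the channel output. Applying Theorem 1 with $(S,U,V,Y)$ in place of $(X,Y,Z,W)$ gives
$$I(V;Y)\ge\varphi\big(I(U;Y)-I(U;S)\big)=\varphi(C_\infty).$$
Now $V$ is independent of $S$, and it affects $Y$ only through the map $s\mapsto x(g(s,V),s)$, which takes finitely many values. Hence $I(V;Y)\le C_0$. The law of $(S,X)$ is unchanged, and so is the expected cost. The explicit bound follows from (6). ∎

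The proof corresponds to a simple code that uses no binning.

- *Codebook generation.* For each message $m$, time $i$ and auxiliary symbol $u$, draw an independent $E_{m,i,u}\sim\mathrm{Exp}(1)$.
- *Encoding.* On seeing $s_i$, choose $u_i$ to minimize $E_{m,i,u}/p(u|s_i)$, and send $x(u_i,s_i)$.
- *Decoding.* Choose the $m$ that minimizes $\sum_i\log\min_u\big(E_{m,i,u}/p(u|y_i)\big)$.

By (5), each summand has mean at most $-\gamma-C_\infty$ for the transmitted message. For any other message, the minima are i.i.d. $\mathrm{Exp}(1)$. By the Chernoff bound, its sum is below $-n(\gamma+r)$ with probability at most $e^{-n\varphi(r)}$.

**Remark 1.** Independence of the states cannot be dropped. Let the input lie in $\mathbb Z_q$, and let the states come in independent pairs.

The first state consists of independent uniform permutations $\pi_1,\dots,\pi_m$ of $\mathbb Z_q$ and independent uniform functions $a_1,\dots,a_m:[m]\to\mathbb Z_q$. The first output is $(R_j,\ a_j(R_j)+\pi_j(X))_{j\in[m]}$, where the $R_j$ are independent uniform noise variables in $[m]$. The second state and the second output both equal $(J,a_J)$, for a fresh uniform $J\in[m]$.

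An encoder that foresees $J$ sends $\log q$ nats per pair through $\pi_J(X)$. For a causal encoder, consider the array with entries $\pi_j(X)$ and $a_j(r)+\pi_j(X)$. It would be uniform for each fixed input, so its divergence from the uniform law is at most $\log q$. The receiver sees an independently chosen subset of the entries, each with probability at most $2/m$. By Shearer's inequality, the causal rate is at most $(2/m)\log q$ per pair.

### B. Finite look-ahead

No single-letter formula for $C_d$ is known in general when $0<d<\infty$. Theorem 2 approximates it uniformly over channels. Define the worst-case loss
$$\Delta_d(r)=\sup\{C_\infty-C_d:\ \text{channels with }C_\infty\le r\}.$$

**Theorem 3.** *For every integer $d\ge0$ and every $r>0$,*
$$\Delta_d(r)\le\frac{\log(1+(d+1)r)+1-\gamma}{d+1}.$$
*Moreover, along any sequence of pairs $(d,r)$ with $(d+1)r\to\infty$,*
$$\Delta_d(r)=(1+o(1))\,\frac{\log((d+1)r)}{d+1}.$$

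*Proof of the upper bound.* Regard each block of $d+1$ channel uses as one use of a larger channel. The encoder knows the state of the block when the block begins, and the larger channel has noncausal capacity $(d+1)C_\infty$. Theorem 2(a) gives $(d+1)C_d\ge\varphi((d+1)C_\infty)$. Now apply (6). ∎

The matching lower bound is proved in Appendix C. Feedback can increase the capacity at finite look-ahead [17], but it does not increase $C_\infty$ [18]. The upper bound in Theorem 3 therefore also limits the gain from feedback.

## IV. Broadcast Channels

Consider a memoryless broadcast channel with $k$ receivers and private messages. The alphabets may be general. Choose auxiliaries $U_1,\dots,U_k$ and an input $x(U^k)$. Encoding in the order $1,\dots,k$ gives the corner point
$$r_j=I(U_j;Y_j)-I(U_j;U^{j-1}),\qquad j\in[k],\tag{7}$$
where we require both terms to be finite.

Let $\mathcal M$ be the set of nonnegative rate vectors dominated by a convex combination of such points, over all auxiliaries and all orders. This set contains Marton's region without superposition [19], [16]. Indeed, the sum-rate bounds of that region form a submodular function, and the points (7) are the vertices of its base polytope.

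Marton's encoder searches for jointly typical codewords. In *symbolwise precoding*, each message is instead encoded separately into a sequence $V_j^n$. The input at time $i$ is a function of $(V_{1i},\dots,V_{ki})$, and each receiver decodes using only its own codebook.

**Theorem 4.** *If $(R_1,\dots,R_k)\in\mathcal M$, then rates arbitrarily close to $(\varphi(R_1),\dots,\varphi(R_k))$ are achievable by symbolwise precoding with time sharing. The random code has the same single-letter input distribution as the original choice of auxiliaries.*

*Proof.* Consider the corner point (7). Let $V_1,\dots,V_k$ be independent, and let $U_j=g_j(U^{j-1},V_j)$ be the Poisson functional representation of $U_j$ given $U^{j-1}$. Since $U^{j-1}$ is a function of $V^{j-1}$, it is independent of $V_j$. By induction, $U^k$ has the prescribed law, and the input $x(U^k)$ is a function of $V^k$.

Theorem 1, applied with $(U^{j-1},U_j,V_j,Y_j)$ in place of $(X,Y,Z,W)$, gives $I(V_j;Y_j)\ge\varphi(r_j)$. With independent i.i.d. codebooks, receiver $j$ sees the memoryless channel $\mathsf P_{Y_j|V_j}$ on average over the other codebooks. It can therefore decode at any rate below $I(V_j;Y_j)$.

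Finally, suppose that $R_j\le\sum_t\lambda_tr_j^{(t)}$ for a convex combination of corner points. Time sharing achieves $\sum_t\lambda_t\varphi(r_j^{(t)})\ge\varphi(R_j)$, because $\varphi$ is convex and nondecreasing. ∎

The capacity region of the Gaussian multiple-antenna broadcast channel is the dirty-paper region [20], whose corner points have the form (7). Hence at every point of that capacity region, symbolwise precoding loses at most $\log(1+R_j)+1-\gamma$ for receiver $j$.

**Remark 2.** For two receivers, Marton's full region has a superposition variable $U_0$. Apply Theorem 1 given each value of $U_0$, and use Jensen's inequality. This replaces $U_2$ by a $V_2$ that is independent of $U_1$ given $U_0$, with
$$I(V_2;Y_2|U_0)\ge\varphi\big(I(U_2;Y_2|U_0)-I(U_1;U_2|U_0)\big).$$
The argument of $\varphi$ is at most the single-user capacity of receiver 2, and the two receivers may be interchanged. Thus Marton's sum rate exceeds the sum rate with conditionally independent auxiliaries, as in the earlier Cover–van der Meulen scheme [21], by at most $\log(1+C)+1-\gamma$. Here $C$ is the smaller of the two single-user capacities.

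## V. Tightness and Excess Functional Information

The proof of Theorem 1 suggests what an extremal channel should look like. It should give equality in (4), and $\tau_W$ should have the $\mathrm{Gamma}(1-\theta)$ law. Such a variable is the product of independent $\mathrm{Exp}(1)$ and $\mathrm{Beta}(1-\theta,\theta)$ variables. The latter is the law of a size-biased part of a Poisson–Dirichlet partition with parameters $(\theta,0)$ [15].

We therefore let the encoder point to one element of a large collection, and let the channel reveal the part of a hidden partition that contains this element. The proof below does not use these motivating facts.

**Definition 2** (Shuffle channel). Fix $\theta\in(0,1)$ and integers $m\ge2$ and $A$.

1. Draw $K\in[m]$ with $\mathsf P\{K=k\}=1/(kh_m)$.
2. Independently draw i.i.d. $\omega_j\sim\mathrm{Unif}(0,1)$. Put $\zeta_j=\min\{1/\omega_j,m\}$ and $L_j=\lceil m\zeta_j^{1/\theta}\rceil$.
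3. Let $B_j$ be a word of $L_j$ independent uniform letters from $[A]$. Put $N=\sum_{j\le K}L_j$.
4. Permute the $N$ letters of $B_1,\dots,B_K$ uniformly at random. The resulting sequence is the state $S$.

Let $N_*=m\lceil m^{1+1/\theta}\rceil$, so that $N\le N_*$. An input $x\in[N_*]$ points to position $\min\{x,N\}$ of $S$. The output is the word $Y=B_J$ from which the letter in that position came.

The encoder sees only $S$. All other variables are channel noise, drawn from their conditional law given $S$. This defines a finite-alphabet channel $p(y|x,s)$. We choose $A\ge mN_*^2\log N_*$, so that repeated letters are rare.

**Proposition 2.** *For fixed $\theta\in(0,1)$, as $m\to\infty$, the shuffle channel satisfies*
$$C_0\le\theta(C_\infty+\gamma)-\log\Gamma(1-\theta)+o(1).$$

We need two lemmas. The first explains the choice of the law of $K$.

**Lemma 1.** *If $\xi_1,\xi_2,\dots$ are nonnegative, i.i.d. and independent of $K$, then*
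$$\mathsf E\log\max_{j\le K}\xi_j\le\mathsf Eh_K+\frac{\mathsf E\xi_1}{h_m}-1 .$$

*Proof.* The function $G(p)=\mathsf E[1-(1-p)^K]$ is concave on $[0,1]$. For $t>1$,
$$G'(1/t)=\frac1{h_m}\sum_{k=1}^m(1-1/t)^{k-1}=\frac{t\,\big(1-(1-1/t)^m\big)}{h_m}\le\frac t{h_m}.$$
Bounding $G$ by its tangent at $1/t$ therefore gives
$$G(p)\le G(1/t)+\frac{tp}{h_m}-\frac{1-(1-1/t)^m}{h_m}.$$
Put $p=\mathsf P\{\xi_1>t\}$ and integrate against $dt/t$ over $(1,\infty)$. The left side becomes the mean of the positive part of $\log\max_{j\le K}\xi_j$. On the right side, use $\int_1^\infty\mathsf P\{\xi_1>t\}\,dt\le\mathsf E\xi_1$ and
$$\int_1^\infty\big(1-(1-1/t)^k\big)\frac{dt}t=h_k .\qquad∎$$

**Lemma 2.** *Let $R_m=K^{-1/\theta}\sum_{j\le K}\zeta_j^{1/\theta}$. Then*
$$\liminf_{m\to\infty}\ \theta\,\mathsf E\log R_m\ge\log\Gamma(1-\theta)+(1-\theta)\gamma .$$

This follows from a standard stable limit, and is proved in Appendix B.

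*Proof of Proposition 2.* Write $\zeta=(\zeta_1,\dots,\zeta_m)$. Given $(K,\zeta)$, the letters are i.i.d., so $S$ is independent of the permutation. Hence, for any input chosen from $S$ and independent randomness,
$$\mathsf P\{J=j\mid K,\zeta\}=L_j/N,\qquad j\le K.\tag{8}$$
Thus the encoder cannot influence the law of $(K,\zeta,J)$. Define
$$r_m=\mathsf E\log(N/L_J).$$

*Noncausal lower bound.* Let $X$ be a uniformly random position of $S$, and let $U$ be the letter there. Since $U$ occurs in $Y$, we have $H(U|Y)\le\mathsf E\log L_J$. The letters of $S$ are distinct except with probability at most $N_*^2/A$, so $H(U|S)\ge\mathsf E\log N-1/m$. Therefore
$$C_\infty\ge H(U|S)-H(U|Y)\ge r_m-1/m.\tag{9}$$

*Causal upper bound.* For a map $f$ from states to inputs, let $P_f$ be the law of the output. For a word $y$ of length $|y|$, put
$$Q(y)=\mathsf P\{L_J=|y|\}\,A^{-|y|}.$$
By (8), $Q$ does not depend on $f$. Shannon's formula gives $C_0\le\max_fD(P_f\|Q)$.

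Fix $f$ and put $\rho=P_f/Q$. Every possible value of $L_1$ is a possible value of $L_J$, and $P_f$ and $Q$ give the same law to the length. Hence $\rho$ averages to one over the words of each possible length. It follows that $\mathsf E[\rho(B_1)\mid\zeta_1]=1$.

The variables $\xi_j=\zeta_j\rho(B_j)$ are therefore i.i.d., independent of $K$, and have mean $\mathsf E\zeta_1=1+\log m$. Since $\xi_J\le\max_{j\le K}\xi_j$, Lemma 1 gives
$$D(P_f\|Q)=\mathsf E\log\xi_J-\mathsf E\log\zeta_J\le\mathsf Eh_K+\frac{1+\log m}{h_m}-1-\mathsf E\log\zeta_J.\tag{10}$$
The right side does not depend on $f$.

To evaluate it, note that $L_J\le(m+1)\zeta_J^{1/\theta}$ and $N\ge mK^{1/\theta}R_m$. Consequently
$$\begin{aligned}
\mathsf E\log\zeta_J&\ge\theta\big(\mathsf E\log N-r_m-\log(m+1)\big)\\
&\ge\mathsf E\log K+\theta\,\mathsf E\log R_m-\theta r_m-1/m .
\end{aligned}$$
As $m\to\infty$, we have $(1+\log m)/h_m\to1$. Also $K\to\infty$ in probability, so the bounded variable $h_K-\log K$ has mean tending to $\gamma$. By Lemma 2, the right side of (10) is at most
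$$\theta r_m+\gamma-\log\Gamma(1-\theta)-(1-\theta)\gamma+o(1)=\theta(r_m+\gamma)-\log\Gamma(1-\theta)+o(1).\tag{11}$$
Together with (9), this proves the proposition. ∎

*Proof of Theorem 2(b).* By part (a), all pairs lie in the stated closed region.

Conversely, fix $r>0$ and let $\theta$ attain the supremum in (2). By Proposition 1, the function
$$e(t)=\varphi(t)-\theta(t+\gamma)+\log\Gamma(1-\theta)$$
is convex and nonnegative, and it vanishes only at $t=r$. For the shuffle channels with this $\theta$, part (a) and Proposition 2 give $e(C_\infty)\to0$. Hence $C_\infty\to r$, and the same two bounds give $C_0\to\varphi(r)$.

Every pair $(r,r)$ with $r\ge0$ is attained by a channel without state. To fill in the region, combine two channels by an i.i.d. switch that is included in both the state and the output. Conditioning the two capacity formulas on the switch shows that both capacities are averaged with the switch probabilities. This yields every point between $(r,\varphi(r))$ and $(r,r)$ as a limit. ∎

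The same construction applies to the *excess functional information* of [1],
$$\Psi(X\to Y)=\inf I(X;Z|Y),$$
where the infimum is over all $Z$ independent of $X$ with $Y$ a function of $(X,Z)$. It is shown in [1] that $\Psi(X\to Y)\le H(Y|X)$. The best bound in terms of $H(Y|X)$ grows only logarithmically.

**Proposition 3.** *If $Y$ is discrete with $H(Y)<\infty$, then*
$$\Psi(X\to Y)\le H(Y|X)-\varphi\big(H(Y|X)\big).$$
*For each $r>0$, there are finite-alphabet pairs with $H(Y|X)\to r$ and $\Psi(X\to Y)\to r-\varphi(r)$.*

*Proof.* Every admissible $Z$ satisfies $I(X;Z|Y)=H(Y|X)-I(Z;Y)$. The bound is thus Theorem 1 with $W=Y$.

For tightness, take $X=(B_1,\dots,B_K)$ from Definition 2. Draw $J$ with probabilities $L_j/N$, and let $Y$ be the first letter of $B_J$. Then $Y$ is uniform on $[A]$. Since $H(J|X)=r_m$ and repeated letters are rare, $|H(Y|X)-r_m|\le1/m$.

Let $Z$ be admissible, and generate it from $(X,Y)$ by its conditional law. Since $\zeta$ is independent of $Y$ given $X$, the variable $Z$ is independent of $(X,\zeta)$. Given $Z=z$, apply Lemma 1 to
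$$\xi_j=\zeta_j\,A\,p_{Y|Z}(\text{first letter of }B_j\mid z),$$
which again has mean $1+\log m$. Averaging over $z$ shows that $I(Z;Y)=\mathsf E\log\xi_J-\mathsf E\log\zeta_J$ is at most the right side of (10), and hence at most (11). This holds uniformly in $Z$. Choose $\theta$ to correspond to $r$, and conclude as in the proof of Theorem 2(b). ∎

## Appendix

### A. Proof of Proposition 1

Let $\Lambda(\theta)=\log\Gamma(1-\theta)-\gamma\theta$, so that $\varphi(r)=\sup_{0\le\theta<1}\{\theta r-\Lambda(\theta)\}$. As a supremum of nondecreasing affine functions, $\varphi$ is convex and nondecreasing.

The function $\Lambda$ is smooth and strictly convex, with $\Lambda(0)=\Lambda'(0)=0$, $\Lambda''(0)=\pi^2/6$, and $\Lambda'(\theta)\to\infty$ as $\theta\uparrow1$. Hence $\varphi(r)=0$ for $r\le0$. For $r>0$, the maximizer is the unique solution of $\Lambda'(\theta)=r$. As $r\downarrow0$, we get $\varphi(r)\sim r^2/(2\Lambda''(0))=3r^2/\pi^2$.

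With $\alpha=1-\theta$, the expression in (2) equals
$$r+\gamma-\alpha(r+\gamma)+\log\alpha-\log\Gamma(1+\alpha).$$
By convexity, $-\gamma\alpha\le\log\Gamma(1+\alpha)\le0$ on $[0,1]$. Taking $\alpha=1/(1+r)$ gives the lower bound in (6). For the upper bound, the expression is at most $r+\gamma-\alpha r+\log\alpha\le r+\gamma-1-\log r$. ∎

### B. Proof of Lemma 2

The probability that $\zeta_j\ne1/\omega_j$ for some $j\le K$ is at most $\mathsf EK/m=1/h_m$, which tends to zero. For $s>0$, as $k\to\infty$,
$$k\Big(1-\mathsf Ee^{-s(k\omega_1)^{-1/\theta}}\Big)=\int_0^k\big(1-e^{-sv^{-1/\theta}}\big)\,dv\ \to\ \Gamma(1-\theta)s^\theta .$$
Since $K\to\infty$ in probability, $R_m$ converges in law to a positive random variable $R$ with $\mathsf Ee^{-sR}=\exp(-\Gamma(1-\theta)s^\theta)$.

Let $\tau\sim\mathrm{Exp}(1)$ be independent of $R$. Then $\mathsf P\{\tau/R>s\}=\mathsf Ee^{-sR}$, so $\Gamma(1-\theta)(\tau/R)^\theta\sim\mathrm{Exp}(1)$. Taking expected logarithms gives
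$$\theta\,\mathsf E\log R=\log\Gamma(1-\theta)+(1-\theta)\gamma .$$

Finally, $R_m^\theta\ge\max_{j\le K}\zeta_j/K$ and $K\le m$. Hence, for $v>0$,
$$\mathsf P\{\theta\log R_m<-v\}\le\mathsf P\{\omega_j>e^v/K\text{ for all }j\le K\}\le\exp(-e^v).$$
The negative parts of $\log R_m$ are therefore uniformly integrable. Fatou's lemma, applied to the positive parts, gives $\liminf\mathsf E\log R_m\ge\mathsf E\log R$. ∎

### C. Proof of the lower bound in Theorem 3

Let $C_0^{(b)}$ be the causal capacity of the channel formed by $b$ parallel uses of the given channel.

**Lemma 3.** *For all $b\ge1$ and $d\ge0$, we have $(b+d)\,C_d\le C_0^{(b)}+d\,C_\infty$.*

*Proof.* Consider a deterministic code with message $M$ and look-ahead $d$, padded so that its length $n$ is a multiple of $b+d$. Divide time into consecutive segments $F_1,G_1,F_2,G_2,\dots$ with $|F_i|=b$ and $|G_i|=d$. Number the segments in the order $G_1,F_1,G_2,F_2,\dots$.

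Let $\mathbf S_j$ and $\mathbf Y_j$ be the states and outputs of segment $j$ in this numbering. Put $V_j=(M,\mathbf S_{<j})$ and $U_j=(V_j,\mathbf Y_{>j})$. Note that $V_j$ is independent of $\mathbf S_j$. By the Csiszár sum identity,
$$\begin{aligned}
I(M;Y^n)&\le\sum_jI(M,\mathbf Y_{>j};\mathbf Y_j)\\
&=\sum_j\big(I(U_j;\mathbf Y_j)-I(\mathbf S_{<j};\mathbf Y_j|M,\mathbf Y_{>j})\big)\\
&=\sum_j\big(I(U_j;\mathbf Y_j)-I(U_j;\mathbf S_j)\big).
\end{aligned}$$

A segment $G_i$ contributes at most $dC_\infty$, the noncausal capacity of $d$ parallel uses. On a segment $F_i$, the inputs are functions of $(V_j,\mathbf S_j)$, because $V_j$ includes the states of $G_i$ and all earlier states. Hence $\mathbf Y_{>j}$ and $\mathbf Y_j$ are independent given $(V_j,\mathbf S_j)$. The contribution of this segment is
$$I(V_j;\mathbf Y_j)+I(\mathbf Y_{>j};\mathbf Y_j|V_j)-I(\mathbf Y_{>j};\mathbf S_j|V_j)\le I(V_j;\mathbf Y_j)\le C_0^{(b)}.$$
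Fano's inequality completes the proof. ∎

Fix $\epsilon\in(0,1)$, and put
$$b=\lceil\epsilon(d+1)\rceil,\qquad p=\min\{1,1/(\epsilon b)\},\qquad t=\lfloor r/p\rfloor .$$
Then $b+d\le(1+\epsilon)(d+1)$ and $t\ge\epsilon^2(d+1)r-1$. Assume that $(d+1)r$ is large enough that $t\ge1$.

Let $T$ be uniform on $[t]$ with probability $p$, and zero otherwise. The state is a list of $2^T$ independent uniform letters from $[A]$. The input selects an entry of the list, and the output is the letter in that entry. This channel is deterministic, so $C_\infty=\max H(Y|S)$. Hence $C_\infty\le\mathsf ET\log2\le r$, and for $A$ large enough,
$$bC_\infty\ge b\,\mathsf ET\log2-1.\tag{12}$$

For $b$ parallel uses, let $\bar T=T_1+\dots+T_b$. Conditioning on which $T_i$ are nonzero, and on all of these except the first, gives
$$H(\bar T)\ge\big(1-(1-p)^b\big)\log t\ge(1-e^{-1/\epsilon})\log t.\tag{13}$$

Fix a strategy $f$ for the block. Let $P_f$ be the law of its output $\mathbf Y$, let $Q$ be uniform on $[A]^b$, and put $\rho=P_f/Q$. Define
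$$\eta=\bar T\log2-\log\rho(\mathbf Y),\qquad\delta=\mathsf E\eta=b\,\mathsf ET\log2-D(P_f\|Q).$$

Given $T^b$, the output is one of $2^{\bar T}$ candidates, each with law $Q$. The union bound then has two consequences. First, $\mathsf P\{\mathbf Y=y\mid\bar T\}\le2^{\bar T}Q(y)$, so $I(\bar T;\mathbf Y)\le\delta$. Second, by Markov's inequality under $Q$, we have $\mathsf P\{\eta<-v\}\le e^{-v}$, so $\mathsf E|\eta|\le\delta+2$.

Thus $\bar T$ differs from the integer nearest to $\log_2\rho(\mathbf Y)$ by at most $2\delta+4$ in mean. An integer variable with mean absolute value at most $\mu$ has entropy at most $\log(1+\mu)+2$, by comparison with a geometric law. Hence
$$H(\bar T)=I(\bar T;\mathbf Y)+H(\bar T|\mathbf Y)\le\delta+\log(2\delta+5)+2 .$$
With (13), this gives $\delta\ge(1-e^{-1/\epsilon}-o(1))\log((d+1)r)$, uniformly in $f$ and $A$.

Since $C_0^{(b)}\le\max_fD(P_f\|Q)$, Lemma 3 and (12) give
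$$C_\infty-C_d\ge\frac{bC_\infty-C_0^{(b)}}{b+d}\ge\frac{1-e^{-1/\epsilon}-o(1)}{1+\epsilon}\cdot\frac{\log((d+1)r)}{d+1}.$$
Letting $(d+1)r\to\infty$ and then $\epsilon\to0$ proves the lower bound. ∎

## References

[1] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1701.02827.

[2] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[3] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

[4] C. Heegard and A. El Gamal, "On the capacity of computer memory with defects," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[5] S. Hill, F. Alajaji, T. Linder and G. Flamich, "Rejection sampling is optimal for relative entropy coding," arXiv:2604.23076, 2026.

[6] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

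[7] M. Braverman and A. Garg, "Public vs private coin in bounded-round information," *Proc. ICALP*, 2014.

[8] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[9] U. Erez, S. Shamai and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] S. A. Jafar, "Capacity with causal and noncausal side information: A unified view," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[11] T. Weissman and A. El Gamal, "Source coding with limited-look-ahead side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[12] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[13] S. Aaronson, "Watermarking of large language models," lecture, Simons Institute, 2023.

[14] J. Fu *et al.*, "GumbelSoft: Diversified language model watermarking via the GumbelMax-trick," *Proc. ACL*, 2024.

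[15] J. Pitman and M. Yor, "The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator," *Ann. Probab.*, vol. 25, 1997.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[17] "Feedback can increase capacity of a DMC with one-step state lookahead at the encoder," arXiv:2612.32614, 2026.

[18] N. Merhav and T. Weissman, "Coding for the feedback Gel'fand–Pinsker channel and the feedforward Wyner–Ziv source," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[19] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[20] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[21] B. E. Hajek and M. B. Pursley, "Evaluation of an achievable rate region for the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.
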